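# The time scale of continuous-time stochastic approximation for the porous medium operator

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the continuous-time Robbins–Monro procedure for $\Delta(|u|^{p-2}u)=f$ on a bounded smooth domain, with $p>2$ and $f\in L^2$. The measurement noise is additive, Gaussian, white in time and spatially homogeneous, with a nonnegative correlation measure. We prove that, for the best deterministic gain, the time needed to locate the root to a fixed accuracy is comparable to the squared Hilbert–Schmidt norm of the noise coefficient in $W^{-1,2}$, with constants independent of the noise. If this norm is infinite, that is, if Dalang's condition fails, the solutions driven by mollified noise tend weakly to zero at each positive time, whatever $f$ and the initial condition are. This covers space-time white noise in every dimension $d\ge2$.

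**Keywords:** stochastic approximation; stochastic porous medium equation; lower bounds; Dalang's condition; triviality.

**AMS MSC 2020:** 60H15; 62L20; 35K65.

## 1 Introduction

### 1.1

The Robbins–Monro procedure looks for a root of a map by following noisy observations of it, weighted by a gain $\alpha$. Seidler and Žák [SZ] carried its continuous-time form over to unbounded nonlinear operators in Hilbert spaces, using the variational theory of [Pa, KR]. One of their applications [SZ, Example 3.3] concerns the equation $\Delta\Psi(u)=f$ on a bounded domain $\Lambda\subseteq\mathbb R^d$, with Dirichlet boundary conditions, where $\Psi(r)=r|r|^{p-2}$ and $p>2$. For additive noise the procedure is

$$\mathrm dX=\alpha(t)\big(\Delta\Psi(X)-f\big)\,\mathrm dt+\alpha(t)\sigma\,\mathrm dW,\qquad X(0)=x.\tag{1.1}$$

They show that $X(t)$ converges in $H=W^{-1,2}(\Lambda)$ to the root $u_f$, for suitable $\alpha\in L^2\setminus L^1$, provided that $\sigma$ is a Hilbert–Schmidt operator into $H$. We write $\mathfrak t$ for its squared Hilbert–Schmidt norm.

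The assumption $\mathfrak t<\infty$ excludes spatially white measurement errors when $d\ge2$, and one may suspect that it only reflects the method. The number $\mathfrak t$ enters as the Itô correction for one particular Lyapunov function. For $p=2$ the noise does not affect the mean of $X$ at all. For $d\le3$ the root can be estimated in white noise without difficulty (Example 3.3 below).

We show that the assumption cannot be weakened, and that $\mathfrak t$ is the true time scale of (1.1). Let $f\in L^2(\Lambda)$, let the gain be deterministic, and let the noise be spatially homogeneous with a nonnegative correlation measure. Our main estimate (Theorem 2.1) is

$$\boldsymbol E\|X^{x,f}(T)-X^{x,0}(T)\|_H^2\le C\,(T/\mathfrak t)^\gamma ,\tag{1.2}$$

where $X^{x,f}$ solves (1.1) and $C,\gamma>0$ do not depend on the gain, on $x$ or on the noise. So before times of order $\mathfrak t$ the procedure hardly depends on the equation it is supposed to solve. A matching upper bound on the time follows from the Lyapunov method (Corollary 2.4). If $\mathfrak t=\infty$, the solutions with mollified noise tend weakly to zero (Corollary 2.5).

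Later work on stochastic approximation in infinite dimensions includes convergence theorems and rates in discrete time [KaR, NPP]. Local minimax lower bounds for fixed point problems are discussed in [MKW]. Those bounds apply to all estimators, whereas (1.2) is an obstruction for the procedure itself.

For our noises, $\mathfrak t<\infty$ is Dalang's condition [Da], which characterizes when the linear heat equation has a function-valued solution. Its sufficiency for the porous medium equation with additive noise is part of the variational theory [LR]. White noise in dimension one, including multiplicative noise, is treated in [DGG]; see [CGT] for a survey. We know of no published proof of necessity for this equation. The closest results are the triviality theorems for semilinear equations in two dimensions [AHR, HRW], which start from an explicit Gaussian solution of the linear problem. Equation (1.1) has no linear part.

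The reason behind (1.2) is that rough noise makes $|X|$, and hence the diffusivity $\Psi'(X)$, large. The energy identity only gives a large $p$-th moment, which might come from a small set. Moreover, $\mathfrak t$ may be spread over so many scales that each of them is negligible. We therefore bound the response to $f$ by the response to sources that concentrate at a point through all scales at once. These sources are small Cameron–Martin shifts of the noise, so they hardly change the law of $X$. The idea of making a shift cheap by distributing it over many scales comes from proofs of the Mermin–Wagner theorem [MW, Pf].

The next two subsections fix notation and prove two lemmas. Section 2 contains the main results and Section 3 the examples.

### 1.2

Throughout, $\Lambda\subseteq\mathbb R^d$, $d\ge1$, is a bounded domain with $C^\infty$ boundary, $p>2$, $p'=p/(p-1)$ and $K=L^2(\Lambda)$. For $\kappa\ge0$ let $G_\kappa=(\kappa-\Delta)^{-1}$ be the Dirichlet resolvent. It is symmetric, preserves positivity and satisfies $\kappa G_\kappa1\le1$. We use the norm $\|x\|_H^2=\langle x,G_0x\rangle$. The Dirichlet eigenvalues and the $K$-orthonormal eigenfunctions are $\lambda_k$ and $e_k$, and $B_r$ is the open ball of radius $r$ centred at $0$. Positive constants $c,C$ depend only on $\Lambda$, $p$ and, in Section 2, on the number $M$ introduced there.

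A *correlation measure* is a nonzero, nonnegative, symmetric Radon measure $\Gamma$ on $\mathbb R^d$ which is nonnegative definite. Extending functions by zero outside $\Lambda$, we get a bounded nonnegative operator $\varphi\mapsto(\Gamma*\varphi)|_\Lambda$ on $K$. Let $\sigma$ be its square root. If $W$ is a cylindrical Wiener process on $K$, then $\sigma W$ is the homogeneous noise with correlation $\Gamma$, restricted to $\Lambda$. Set

$$\mathfrak t=\mathfrak t(\Gamma)=\|\sigma\|^2_{\mathscr L_2(K,H)}=\sum_k\lambda_k^{-1}\|\sigma e_k\|_K^2,\qquad \ell_j=2^{-j},\qquad q_j=\ell_j^{2-d}\,\Gamma(B_{\ell_j}).\tag{1.3}$$

**Lemma 1.1.** *Let $\Gamma$ be a correlation measure.*

i) *$\Gamma(B_{Rr})\le CR^d\,\Gamma(B_r)$ for $r>0$, $R\ge1$. In particular, all $q_j$ are positive and $\|\sigma\|^2_{\mathscr L(K)}\le C\,\Gamma(B_1)$.*

ii) *$c\sum_{j\ge0}q_j\le\mathfrak t\le C\sum_{j\ge0}q_j$.*

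iii) *For $\xi\in\mathbb R^d$ and $r>0$ there is $k\in K$ with $\sigma k\ge\mathbf 1_{\xi+B_r}$ on $\Lambda$ and $\|k\|_K^2\le Cr^d/\Gamma(B_r)$.*

*Proof.* i) Let $\varphi=\mathbf 1_{B_{r/2}}$. The continuous nonnegative definite function $\Gamma*\varphi*\varphi$ is maximal at $0$, and $cr^d\mathbf 1_{B_{r/2}}\le\varphi*\varphi\le Cr^d\mathbf 1_{B_r}$. Hence every ball of radius $r/2$ has $\Gamma$-measure at most $C\Gamma(B_r)$. Cover $B_{Rr}$ by $CR^d$ such balls. The bound on $\sigma$ follows from Young's inequality.

ii) Let $p_t$ be the Dirichlet heat kernel. For fixed $t_0>0$, the number $\mathfrak t$ is comparable to

$$\int_0^{t_0}\sum_ke^{-2\lambda_kt}\|\sigma e_k\|_K^2\,\mathrm dt=\int_0^{t_0}\!\!\int_\Lambda\big\langle\Gamma*p_t(\xi,\cdot),p_t(\xi,\cdot)\big\rangle\,\mathrm d\xi\,\mathrm dt.$$

The kernel $p_t$ is dominated by the Gaussian kernel. For small $t_0$ and $\xi$ in a fixed compact ball in $\Lambda$, it is at least $ct^{-d/2}$ on $\xi+B_{2\sqrt t}$. Since $\Gamma\ge0$, these bounds and i) show that the integral over $\Lambda$ is comparable to $t^{-d/2}\Gamma(B_{\sqrt t})$. Split the time integral dyadically and use i) again.

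iii) Let $\psi=\mathbf 1_{\xi+B_{2r}}/\Gamma(B_r)$. Then $\Gamma*\psi\ge\mathbf 1_{\xi+B_r}$ and

$$\langle\Gamma*\psi,\psi\rangle\le|B_{2r}|\,\Gamma(B_{4r})/\Gamma(B_r)^2\le Cr^d/\Gamma(B_r).$$

For $\varphi\in K$ we have $|\langle\Gamma*\psi,\varphi\rangle|\le\langle\Gamma*\psi,\psi\rangle^{1/2}\|\sigma\varphi\|_K$. The Riesz theorem gives $k$ with $\sigma k=(\Gamma*\psi)|_\Lambda$ and $\|k\|_K^2\le\langle\Gamma*\psi,\psi\rangle$. □

By ii), $\mathfrak t<\infty$ if and only if $\int_0^1r^{1-d}\Gamma(B_r)\,\mathrm dr<\infty$. This is a standard form of Dalang's condition.

### 1.3

A *gain* on $[0,T]$ is a deterministic Borel function $\alpha$ with $0<\inf\alpha\le\sup\alpha<\infty$, as in [SZ, (3.4)]. Let $\mathfrak t<\infty$, $x\in H$ and $f\in K$. Then (1.1) has a unique variational solution $X^{x,f}$. Its paths lie in $C([0,T];H)\cap L^p((0,T)\times\Lambda)$, and it is a measurable function of $W$; see [LR, Example 4.1.11, Theorem 4.2.4 and Appendix E]. The root of the drift is $u_f=-\Psi^{-1}(G_0f)\in L^p(\Lambda)$. We shall use the elementary inequality

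$$\big(\Psi(a+r)-\Psi(a)\big)r\ge c\,(|a|+|r|)^{p-2}r^2,\qquad a,r\in\mathbb R.\tag{1.4}$$

The noise cancels in the difference of two solutions, which leads to the following deterministic problem. Let $Q=(a,b)\times\Lambda$, $\theta>0$, and fix a *background* $Z\in L^p(Q)$. Put

$$P(\rho)=\Psi(Z+\rho)-\Psi(Z),\qquad\Theta(\rho)=P(\rho)+\rho/\theta .$$

For $\kappa\ge0$, $g\in L^{p'}(Q)$ and $\rho_0\in H$ consider

$$\partial_s\rho-\Delta P(\rho)+\kappa\,\Theta(\rho)=g,\qquad\rho(a)=\rho_0.\tag{1.5}$$

A solution is a function $\rho\in L^p(Q)$ satisfying (1.5) when tested with $W^{2,p}(\Lambda)\cap W^{1,p}_0(\Lambda)$. Equivalently, it has the given initial value and

$$\partial_sG_\kappa\rho+P(\rho)+\frac\kappa\theta G_\kappa\rho=G_\kappa g\quad\text{in }L^{p'}(Q).\tag{1.6}$$

This equation is monotone and coercive when $H$ carries the scalar product $\langle\cdot,G_\kappa\cdot\rangle$, so it has a unique solution by [LR, Theorem 4.2.4]. We also have the chain rule [LR, Theorem 4.2.5]: if $w\in L^p(Q)$ has its initial value in $H$ and $\partial_sG_\kappa w\in L^{p'}(Q)$, then $w\in C([a,b];H)$ and

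$$\frac{\mathrm d}{\mathrm ds}\langle w,G_\kappa w\rangle=2\int_\Lambda w\,\partial_sG_\kappa w.\tag{1.7}$$

The next lemma adapts the classical comparison principle and $L^1$ estimate (see [Va]) to (1.5).

**Lemma 1.2.** *Let $\rho,\rho'$ solve (1.5) with the same $Z,\kappa,\theta$, with initial values $\rho_0\le\rho_0'$ in $L^p(\Lambda)$ and right-hand sides $g\le g'$.*

i) *We have $\rho\le\rho'$.*

ii) *Suppose that $\rho_0=\rho_0'$, and that $\omega>0$ is smooth on $\mathbb R^{1+d}$ with $\theta\partial_s\omega\le\lambda\omega$ and $\Delta\omega\le\lambda\omega$. Then, for $t\in(a,b]$,*

$$(\kappa-\lambda)\int_a^t\!\!\int_\Lambda\big(\Theta(\rho')-\Theta(\rho)\big)\omega\le\int_a^t\!\!\int_\Lambda(g'-g)\,\omega .$$

*Proof.* Replace $\Psi$ by $\Psi_n(r)=r(r^2+1/n)^{(p-2)/2}$. By cutting off and mollifying, approximate $Z$, the initial values and the right-hand sides by smooth compactly supported functions, preserving the order. The equation for $Z_n+\rho_n$ is then a nondegenerate quasilinear parabolic equation with zero boundary values. It has a solution smooth up to the boundary and obeys the comparison principle [LSU, Chapter V]. Thus $\rho_n\le\rho_n'$.

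The function $\hat P=P_n(\rho_n')-P_n(\rho_n)$ is nonnegative and vanishes on $\partial\Lambda$. Its outer normal derivative is therefore nonpositive, and $\int_\Lambda\omega\Delta\hat P\le\int_\Lambda\hat P\Delta\omega$. Multiplying the difference of the two equations by $\omega$ and integrating gives ii) for the approximations.

Since $\Psi_n'(r)\ge|r|^{p-2}$, inequality (1.4) holds for $\Psi_n$ uniformly in $n$. By (1.6), (1.7) and Young's inequality,

$$\|\rho_n-\rho\|_{L^p}^p\le C\Big(\|\rho_{0,n}-\rho_0\|_H^2+\|P_n(\rho)-P(\rho)\|_{L^{p'}}^{p'}+\|g_n-g\|_{L^{p'}}^{p'}\Big)\longrightarrow0 .$$

Hence also $P_n(\rho_n)\to P(\rho)$ in $L^{p'}(Q)$. The same holds for $\rho'$, and both assertions pass to the limit. □

The last estimate also shows that $\rho$ depends continuously on $Z\in L^p(Q)$.

## 2 Main results

We work under the following hypotheses.

**(H1)** *$\Gamma$ is a correlation measure with $\mathfrak t<\infty$, and $\alpha$ is a gain on $[0,T]$.*

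**(H2)** *$M\ge1$, $\|f\|_K\le M$, $x,y\in H$, and either $x=y$ or $\int_0^T\alpha\,\mathrm dt\ge1/M$.*

**Theorem 2.1.** *Assume* (H1) *and* (H2)*. Then the solutions of (1.1) driven by the same $W$ satisfy*

$$\boldsymbol E\|X^{y,f}(T)-X^{x,0}(T)\|_H^2\le C\Big(\frac T{\mathfrak t}\Big)^{\gamma},\qquad\gamma=\frac{(p-2)^2}{42\,p\,(p-1)},$$

*where $C$ depends only on $\Lambda$, $p$ and $M$.*

**Remark 2.2.** For $x=y$ the bound holds at every time $t\le T$. It therefore holds for every deterministic weighted average of the trajectory over $[0,T]$, so Polyak–Ruppert averaging does not avoid it.

**Remark 2.3.** No such bound with $\gamma>0$ holds for $p=2$, since the difference of the solutions then does not depend on $\Gamma$. We have not tried to optimize $\gamma$.

*Proof.* a) We first reduce the problem to nonnegative differences. Put $\varepsilon=T/\mathfrak t$, $\tau(t)=\int_0^t\alpha$ and $S=\tau(T)$. Define $Z$ and $v$ on $[0,S]$ by

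$$Z(\tau(t))=X^{x,0}(t),\qquad v(\tau(t))=X^{y,f}(t)-X^{x,0}(t).$$

Almost surely $v$ solves (1.5) with background $Z$, $\kappa=0$ and $g=-f$. Until step e) we argue for a fixed path. By (1.4) and (1.7),

$$\frac{\mathrm d}{\mathrm ds}\|v\|_H^2\le-c\|v\|_{L^p}^p+C\|v\|_H .\tag{2.1}$$

If $S<1/M$, then $v(0)=0$, and we put $s_0=s_1=0$. If $S\ge1/M$, put $s_1=S-1/(2M)$. Since $p>2$, (2.1) gives $\|v(s)\|_H\le C$ for $s\ge1/(4M)$, whatever $v(0)$ is. Integrating (2.1), we find $s_0\in[1/(4M),1/(2M)]$ with $\|v(s_0)\|_{L^p}\le C$.

In both cases $s_0\le s_1$, $S-s_1\le1$ and $\|v(S)\|_H\le C$. We may therefore assume $\varepsilon<1$. Set $Q=(s_1,S)\times\Lambda$.

Let $v_\pm$ solve (1.5) on $(s_0,S)$ with background $\pm Z$, $\kappa=0$, $g=|f|$ and initial value $|v(s_0)|$. Lemma 1.2 gives $v_\pm\ge0$ and $-v_-\le v\le v_+$. These functions also satisfy (2.1), so

$$\sup_s\|v_\pm(s)\|_H+\|v_\pm\|_{L^p(Q)}\le C.\tag{2.2}$$

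Integrate (2.1) over $(s,S)$. In the first case take $s=0$, and in the second average over $s\in(s_1,S)$. Together with (2.2) this gives

$$\|v(S)\|_H^2\le C\big(\|v_+\|_{L^2(Q)}+\|v_-\|_{L^2(Q)}\big).$$

Let $\chi_0=G_11$. By Hopf's lemma $|\{\chi_0<\eta\}|\le C\eta$, so $\int_Qv_\pm\le\eta^{-1}\int_Q\chi_0v_\pm+C\eta^{1/2}$ for all $\eta>0$. Hence $\int_Qv_\pm\le C(\int_Q\chi_0v_\pm)^{1/3}$. Interpolating between $L^1$ and $L^p$, we arrive at

$$\|v(S)\|_H^2\le C\sum_\pm\Big(\int_Q\chi_0v_\pm\Big)^{\vartheta},\qquad\vartheta=\frac{p-2}{6(p-1)}.\tag{2.3}$$

The process $-Z$ arises from $-x$ and $-W$ in the same way as $Z$ does from $x$ and $W$. It is thus enough to treat $v_+$.

b) We now build an auxiliary function $\rho$, with one layer for each scale. Let $\delta\in(0,1)$ be a parameter and put $\theta=\delta^2$. By Lemma 1.1 we can choose $J$ such that $q=\sum_{j=0}^Jq_j\ge c\,\mathfrak t$. For $0\le j\le J$ set

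$$\kappa_j=\ell_j^{-2},\qquad\beta_j=\frac{q_j}{\delta q},\qquad\chi_j=\kappa_jG_{\kappa_j}1 .$$

Then $\sum_j\beta_j=1/\delta$. Also $\chi_0\le\chi_j\le1$, because $(\kappa_j-\Delta)(\chi_j-\chi_0)=(\kappa_j-1)(1-\chi_0)\ge0$.

From now on, new instances of (1.5) are posed on $Q$ with zero initial value. Put $\rho_{-1}=0$ and $\rho_j=\rho_{j-1}+r_j$, where $r_j$ solves (1.5) with background $Z+\rho_{j-1}$, $\kappa=\kappa_j$ and $g=\kappa_j\beta_j$. With $P$ and $\Theta$ always referring to the background $Z$, this means

$$\partial_sr_j-\Delta\big(P(\rho_j)-P(\rho_{j-1})\big)+\kappa_j\big(\Theta(\rho_j)-\Theta(\rho_{j-1})\big)=\kappa_j\beta_j.\tag{2.4}$$

Compare $r_j$ with the zero solution, using Lemma 1.2 with $\omega=1$ and $\lambda=0$. We get $r_j\ge0$ and $\int_Q(\Theta(\rho_j)-\Theta(\rho_{j-1}))\le\beta_j|\Lambda|$. So $\rho=\rho_J$ is nonnegative and

$$\int_QP(\rho)\le C/\delta,\qquad\int_Q\rho\le C\delta.\tag{2.5}$$

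Let $u_j=\kappa_jG_{\kappa_j}r_j/\theta\ge0$. In the form (1.6), equation (2.4) reads

$$\frac\theta{\kappa_j}\partial_su_j+P(\rho_j)-P(\rho_{j-1})+u_j=\beta_j\chi_j.\tag{2.6}$$

Since $P(\rho_j)\ge P(\rho_{j-1})$ and $u_j(s_1)=0$, it follows that $u_j\le\beta_j$. Moreover $\theta\int_\Lambda u_j=\int_\Lambda\chi_jr_j\le\int_\Lambda r_j$. Hence $u=\sum_ju_j$ and $\chi=\sum_j\beta_j\chi_j$ satisfy

$$0\le\delta u\le1,\qquad\theta\int_Qu\le\int_Q\rho,\qquad\chi_0\le\delta\chi\le1.\tag{2.7}$$

Finally, put $\tilde\rho=\rho-\theta u$. The resolvent identity gives $G_0(r_j-\theta u_j)=G_{\kappa_j}r_j=\theta u_j/\kappa_j$. Summing over $j$ and using (2.6), we obtain

$$G_0\tilde\rho\ge0,\qquad\partial_sG_0\tilde\rho=\chi-u-P(\rho),\qquad\tilde\rho(s_1)=0.\tag{2.8}$$

c) Next we show that $v_+$ is small whenever $\rho/\delta$ is. Let $(w,g)$ be either $(0,0)$ or $(v_+,|f|)$. Apply (1.7) to $\tilde\rho-w$ and use (2.8):

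$$-\tfrac12\|w(s_1)\|_H^2\le\int_Q\big(\chi-u-P(\rho)+P(w)-G_0g\big)\,(\rho-\theta u-w).$$

By (2.7) and $P(w)\ge0$,

$$(\chi-u)(\rho-\theta u)\le\rho/\delta+1,\qquad\theta u\,\big(P(\rho)-P(w)\big)\le\delta P(\rho).$$

Both right-hand sides have integral at most $C$, by (2.5). Further, $\int_Q\tilde\rho\,G_0g=\int_Qg\,G_0\tilde\rho\ge0$, and $\int_QwG_0g\le C$ by (2.2). The remaining terms give

$$\int_Q\big(P(\rho)-P(w)\big)(\rho-w)+\int_Q(\chi-u)\,w\le C.$$

For $w=0$ this says

$$\int_QP(\rho)\rho\le C.\tag{2.9}$$

For $w=v_+$ drop the first integral, which is nonnegative, and multiply by $\delta$. By (2.7), $\int_Q(\delta u)^2\le\delta^{-1}\int_Q\rho$. The Cauchy–Schwarz inequality and (2.2) now yield

$$\int_Q\chi_0v_+\le C\delta+C\Big(\delta^{-1}\int_Q\rho\Big)^{1/2}.\tag{2.10}$$

d) In this step we dominate $\rho$ near each point, up to a small error, by the response to a source concentrated around that point. A *cell of level $j$* is a set

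$$D=(s_D-\theta\ell_j^2,s_D]\times\big(\xi_D+[0,\ell_j)^d\big),\qquad s_D\in\theta\ell_j^2\,\mathbb Z,\quad\xi_D\in\ell_j\mathbb Z^d .$$

Given a parameter $R\ge1$, its enlargement is

$$D^*=(s_D-(R+1)\theta\ell_j^2,s_D]\times\big(\xi_D+[-R\ell_j,(R+1)\ell_j)^d\big).$$

For $z\in Q$ let $D_j(z)$ be the cell of level $j$ containing $z$. Both $D_j(z)$ and $D_j(z)^*$ decrease as $j$ grows.

Let $h^z\in L^{p'}(Q)$ depend on $z$ only through $D_J(z)$ and satisfy

$$h^z\ge\sum_{j=0}^J\kappa_j\beta_j\mathbf 1_{D_j(z)^*}.\tag{2.11}$$

Let $w^z\ge0$ solve (1.5) with background $Z$, $\kappa=0$ and $g=h^z$. There are finitely many functions $w^z$, so $w^z(z)$ is defined for almost every $z$. We claim that

$$\int_Q\big(\rho(z)-w^z(z)\big)^+\mathrm dz\le C\delta e^{-R/4}.\tag{2.12}$$

For $g\in L^{p'}(Q)$ put $\Phi_j(g)=\Theta(r)$, where $r$ solves (1.5) with background $Z$, $\kappa=\kappa_j$ and right-hand side $\kappa_jg$. By Lemma 1.2, $\Phi_j$ is an order-preserving map of $L^{p'}(Q)$ into itself. Set $b_j=\kappa_j^{-1}\sum_{i\le j}\kappa_i\beta_i$, so that $\sum_jb_j\le2/\delta$.

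Sum (2.4) over the levels $i\le j$ and use $\Theta(\rho_i)\ge\Theta(\rho_{i-1})$ for $i<j$. This gives

$$\partial_s\rho_j-\Delta P(\rho_j)+\kappa_j\Theta(\rho_j)\le\kappa_j\big(b_j+\Theta(\rho_{j-1})\big),$$

where the left-hand side belongs to $L^{p'}(Q)$. On the other hand, $w^z$ solves (1.5) with $\kappa=\kappa_j$ and right-hand side $h^z+\kappa_j\Theta(w^z)$. Since the enlarged cells are nested, $h^z\ge\kappa_jb_j\mathbf 1_{D_j(z)^*}$. Lemma 1.2 therefore implies

$$\Theta(\rho_j)\le\Phi_j\big(b_j+\Theta(\rho_{j-1})\big),\qquad\Theta(w^z)\ge\Phi_j\big(b_j\mathbf 1_{D_j(z)^*}+\Theta(w^z)\big).\tag{2.13}$$

We localize the sources one level at a time. For $0\le m\le J+1$ let

$$Y^{m,z}=\Phi_J\big(g_J+\Phi_{J-1}(g_{J-1}+\dots+\Phi_0(g_0))\big),\qquad g_j=\begin{cases}b_j\mathbf 1_{D_j(z)^*},&j<m,\\ b_j,&j\ge m.\end{cases}$$

By (2.13) and induction, $\Theta(\rho)\le Y^{0,z}$ and $Y^{J+1,z}\le\Theta(w^z)$. The difference $Y^{m,z}-Y^{m+1,z}$ is nonnegative, and it depends on $z$ only through $D=D_m(z)$. Denote it by $Y_D$.

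For this cell consider the weight

$$\omega(s,\xi)=\exp\Big(\frac{\kappa_m(s-s_D)}{4\theta}-\Big(1+\frac{\kappa_m}4|\xi-\xi_D|^2\Big)^{1/2}\Big).$$

The exponent is concave in $\xi$, and its spatial gradient has squared length at most $\kappa_m/4$. So $\omega$ satisfies the assumptions of Lemma 1.2 ii) with $\lambda=\kappa_m/4$. The compositions defining $Y^{m,z}$ and $Y^{m+1,z}$ differ only in $g_m$. Applying the lemma successively to $\Phi_m,\dots,\Phi_J$ gives

$$\int_{Q\cap\{s\le s_D\}}Y_D\,\omega\le\prod_{j=m}^J\big(1-4^{m-j-1}\big)^{-1}\;b_m\int_{\{s\le s_D\}\setminus D^*}\omega\le Cb_me^{-R/4}|D|.$$

Here the product is bounded independently of $m$ and $J$. We have $\omega\ge c$ on $D$, and the cells of level $m$ that meet $Q$ have total volume at most $C$. Summing over $D$ and $m$, we get

$$\int_Q\big(\Theta(\rho)(z)-\Theta(w^z)(z)\big)^+\mathrm dz\le C\delta^{-1}e^{-R/4}.$$

Since $(\rho-w^z)^+\le\theta\,(\Theta(\rho)-\Theta(w^z))^+$, this proves (2.12).

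e) The sources $h^z$ can be realized as small deterministic shifts of the noise. Let $D$ be a cell of level $j$ and write $D^*=I_D\times A_D$. Lemma 1.1 iii), with $r=2\sqrt dR\ell_j$, gives $k_D\in K$ such that

$$\sigma k_D\ge\mathbf 1_{A_D}\ \text{ on }\Lambda,\qquad\|k_D\|_K^2\le CR^d\ell_j^2/q_j .$$

Define

$$k^z(s)=\mathbf 1_{(s_1,S)}(s)\sum_{j=0}^J\kappa_j\beta_j\mathbf 1_{I_{D_j(z)}}(s)\,k_{D_j(z)},\qquad h^z=\sigma k^z .$$

Then (2.11) holds. If $s_z$ is the time coordinate of $z$ and $a_j=\beta_jq_j^{-1/2}$, we have

$$\|k^z(s)\|_K\le CR^{d/2}\sum_ja_j\ell_j^{-1}\,\mathbf 1\{|s-s_z|\le2R\theta\ell_j^2\}.$$

Square this and integrate over $z$. For every $s$,

$$\int_Q\|k^z(s)\|_K^2\,\mathrm dz\le CR^{d+1}\theta\sum_{i,j}a_ia_j2^{-|i-j|}\le CR^{d+1}\theta\sum_ja_j^2=\frac{CR^{d+1}}q .$$

The bound is uniform in $s$. Whatever the gain is, it follows that

$$\int_Q\|k^z\circ\tau\|^2_{L^2(0,T;K)}\,\mathrm dz\le CR^{d+1}\varepsilon.\tag{2.14}$$

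Extend $w^z$ by zero to $[0,s_1]$. Then $(Z+w^z)\circ\tau$ is the solution of (1.1) with $f=0$ and initial value $x$, driven by $W+\int_0^\cdot k^z(\tau(t))\,\mathrm dt$. By the Cameron–Martin theorem and Pinsker's inequality, the laws of $Z+w^z$ and $Z$ differ by at most $\frac12\|k^z\circ\tau\|_{L^2(0,T;K)}$ on every event.

Let $N>0$ and $F(r)=\max(-2N,\min(r,2N))$. For each cell $D$ of level $J$, the functional $Z\mapsto\int_{D\cap Q}F(Z)$ has oscillation at most $4N|D\cap Q|$. Summing over these cells and using (2.14), we obtain

$$\boldsymbol E\int_Q\Big(F\big(Z(z)+w^z(z)\big)-F\big(Z(z)\big)\Big)\mathrm dz\le2N\int_Q\|k^z\circ\tau\|_{L^2(0,T;K)}\,\mathrm dz\le CN\big(R^{d+1}\varepsilon\big)^{1/2}.\tag{2.15}$$

f) It remains to combine the estimates. Where $|Z|\le N$ and $\rho\le N$, we have $\rho=F(Z+\rho)-F(Z)$. Elsewhere (1.4) gives $P(\rho)\rho\ge cN^{p-2}\rho^2$. As $F$ is nondecreasing and 1-Lipschitz, for almost every $z$ we have, at the point $z$,

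$$\rho\le F(Z+w^z)-F(Z)+(\rho-w^z)^++CN^{1-p/2}\big(P(\rho)\rho\big)^{1/2}.$$

The function $\rho$ depends continuously on $Z$, so we may take expectations. By (2.9), (2.12) and (2.15),

$$\boldsymbol E\int_Q\rho\le C\Big(N\big(R^{d+1}\varepsilon\big)^{1/2}+e^{-R/4}+N^{1-p/2}\Big).$$

Choose

$$N=\varepsilon^{-1/p},\qquad R=1+2\log(1/\varepsilon),\qquad\delta=\varepsilon^{(p-2)/(7p)}.$$

Then $\boldsymbol E\int_Q\rho\le CR^{(d+1)/2}\varepsilon^{(p-2)/(2p)}\le C\delta^3$. So the right-hand side of (2.10) has expectation at most $C\delta$. The same argument applies to $v_-$. Now (2.3) and Jensen's inequality give $\boldsymbol E\|v(S)\|_H^2\le C\delta^\vartheta=C\varepsilon^\gamma$. □

We turn to stochastic approximation. A lower bound must rule out the choice $x=u_f$ with a negligible gain. We therefore ask only that one initial value and one gain serve both $f$ and $-f$, and define

$$\operatorname{err}(T)=\inf_{x,\alpha}\ \max_\pm\ \big(\boldsymbol E\|X^{x,\pm f}(T)-u_{\pm f}\|_H^2\big)^{1/2}.$$

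The infimum is over all $x\in H$ and all gains on $[0,T]$. Since $u_{-f}=-u_f$, the estimator $0$, which ignores the observations, has error $\|u_f\|_H$.

**Corollary 2.4.** *Let $\Gamma$ be a correlation measure with $\mathfrak t<\infty$, and let $\|f\|_K\le M$. Then, for all $T>0$,*

$$\|u_f\|_H-C\Big(\frac T{\mathfrak t}\Big)^{\gamma/2}\le\operatorname{err}(T)\le C\Big(\frac{\mathfrak t}T\Big)^{1/(2p-2)}.$$

*Consequently, for $0<\eta<\|u_f\|_H$ there are $c_1,c_2>0$, depending only on $\Lambda,p,f,\eta$, such that*

$$c_1\mathfrak t\le\inf\{T>0;\ \operatorname{err}(T)\le\eta\}\le c_2\mathfrak t .$$

*Proof.* The lower bound follows from Theorem 2.1 and

$$2\|u_f\|_H\le\sum_\pm\Big(\|X^{x,\pm f}(T)-u_{\pm f}\|_H+\|X^{x,\pm f}(T)-X^{x,0}(T)\|_H\Big).$$

For the upper bound we use the Lyapunov function of [SZ, Example 3.3] and a constant gain $\alpha$. By the Itô formula, (1.4) and Jensen's inequality, $m(t)=\boldsymbol E\|X^{x,f}(t)-u_f\|_H^2$ satisfies $m'\le-c\alpha m^{p/2}+\alpha^2\mathfrak t$. Comparison with a supersolution gives

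$$m(T)\le C(\alpha T)^{-2/(p-2)}+C(\alpha\mathfrak t)^{2/p}$$

for every $x$. If $\alpha\mathfrak t=(\mathfrak t/T)^{p/(2p-2)}$, both terms are of order $(\mathfrak t/T)^{1/(p-1)}$. The same holds for $-f$. □

The second corollary describes what happens without the Hilbert–Schmidt hypothesis.

**Corollary 2.5.** *Let $\Gamma$ be a correlation measure with $\mathfrak t(\Gamma)=\infty$. Let $\Gamma_n$ be correlation measures with $\mathfrak t(\Gamma_n)<\infty$ which converge vaguely to $\Gamma$. Fix $T>0$, a gain $\alpha$ on $[0,T]$, $x\in H$ and $f\in K$. If $X_n$ solves (1.1) with the noise given by $\Gamma_n$, then*

$$\lim_{n\to\infty}\ \sup_{\|\varphi\|_H\le1}\boldsymbol E\langle X_n(T),\varphi\rangle_H^2=0.$$

*Proof.* Vague convergence gives $\sup_n\Gamma_n(B_1)<\infty$. It also gives $\|\sigma_ne_k\|_K\to\|\sigma e_k\|_K$, because $\|\sigma_ne_k\|_K^2$ is the integral of a fixed continuous compactly supported function against $\Gamma_n$. By (1.3) and Fatou's lemma, $\mathfrak t(\Gamma_n)\to\infty$.

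Fix $t_0\in(0,T)$. Let $Z_n$ solve (1.1) on $[t_0,T]$ with the same noise as $X_n$, but with $f=0$ and $Z_n(t_0)=0$. Condition on the past at time $t_0$ and apply Theorem 2.1 on $[t_0,T]$, with $M$ so large that $\int_{t_0}^T\alpha\ge1/M$. The constant does not depend on the initial values, so

$$\boldsymbol E\|X_n(T)-Z_n(T)\|_H^2\longrightarrow0.$$

As $\Psi$ is odd, $Z_n(T)$ has a symmetric law. By monotonicity and Lemma 1.1 i), shifting $W$ by $\int k\,\mathrm dt$ changes $Z_n(T)$ in $H$ by at most

$$\int_{t_0}^T\alpha\|\sigma_nk\|_H\,\mathrm dt\le L_n\|k\|_{L^2(t_0,T;K)},\qquad L_n^2=C\,\Gamma_n(B_1)\int_{t_0}^T\alpha^2\,\mathrm dt,$$

where $C$ depends only on $\Lambda$. A functional of $W$ which is $L$-Lipschitz along Cameron–Martin shifts has variance at most $L^2$, by the Gaussian Poincaré inequality [Bo, Chapter 5]. Hence $\boldsymbol E\langle Z_n(T),\varphi\rangle_H^2\le L_n^2$ for $\|\varphi\|_H\le1$. Let first $n\to\infty$ and then $t_0\uparrow T$. □

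**Remark 2.6.** a) With $\alpha=1$, Corollary 2.5 concerns the usual stochastic porous medium equation. For additive homogeneous noise with nonnegative correlation there are thus two cases. Either Dalang's condition holds and the variational theory applies, or every approximation as above has the trivial limit. We do not consider renormalized equations.

b) The proof uses that $\Gamma\ge0$ and that the gain does not depend on the observations. We make no claim about signed correlations, adaptive gains, or the $p$-Laplacian of [SZ, Example 3.2].

## 3 Examples

Let $\zeta\in C_c^\infty(\mathbb R^d)$ be even and nonnegative with integral one, and put $\zeta_h=h^{-d}\zeta(\cdot/h)$ for $0<h\le1/2$. Mollifying the noise with $\zeta_h$ replaces $\Gamma$ by $\Gamma_h=\Gamma*\zeta_h*\zeta_h$. This measure has a smooth density, so $\mathfrak t(\Gamma_h)<\infty$, and $\Gamma_h\to\Gamma$ vaguely as $h\to0$.

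**Example 3.1.** Space-time white noise corresponds to the unit point mass $\Gamma$ at the origin. Here $\Gamma_h(B_r)\asymp\min(1,r/h)^d$, and Lemma 1.1 gives

$$\mathfrak t(\Gamma_h)\asymp\begin{cases}1,&d=1,\\ \log(1/h),&d=2,\\ h^{2-d},&d\ge3.\end{cases}$$

By Corollary 2.4, these are the orders of the time that the best gain needs to reach a fixed accuracy when the errors have correlation length $h$. For $d\ge2$, Corollary 2.5 shows that the solutions tend weakly to zero as $h\to0$.

**Example 3.2.** For the Riesz kernel $\Gamma(\mathrm d\xi)=|\xi|^{-a}\mathrm d\xi$, $0<a<d$, we have $q_j\asymp2^{j(a-2)}$. The convergence theorem of [SZ] applies if $a<2$, and the limit is trivial if $a\ge2$.

The threshold is exact on finer scales too. For $d\ge3$ and $b>0$ let

$$\Gamma(\mathrm d\xi)=\sum_{i\ge1}i^{-b}\,4^i\exp\big(-4^i|\xi|^2\big)\,\mathrm d\xi .$$

Then $\Gamma(B_{\ell_j})\asymp\sum_ii^{-b}4^i\min(\ell_i,\ell_j)^d$, so $q_j\asymp(1+j)^{-b}$. The theorem of [SZ] applies if $b>1$. For $b\le1$ the limit is trivial, although the contribution $q_j$ of a single scale tends to zero.

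**Example 3.3.** The obstruction lies in the procedure and not in the observations. Let $d\le3$, and apply $G_0$ to the observed increment $(\Delta\Psi(X)-f)\,\mathrm dt+\sigma\,\mathrm dW$ before using it. This gives

$$\mathrm dX=\alpha\big(\Psi(u_f)-\Psi(X)\big)\,\mathrm dt+\alpha\,G_0\sigma\,\mathrm dW,\qquad X(0)=0,$$

a variational equation in the triple $L^p\subseteq L^2\subseteq L^{p'}$. For every correlation measure, Lemma 1.1 i) and Weyl's law give

$$\|G_0\sigma\|^2_{\mathscr L_2(K,K)}\le C\,\Gamma(B_1)\sum_k\lambda_k^{-2}\le C\,\Gamma(B_1).$$

The computation in the proof of Corollary 2.4 yields, for a suitable constant gain,

$$\boldsymbol E\|X(T)-u_f\|_{L^2}^2\le C\big(\Gamma(B_1)/T\big)^{1/(p-1)}.$$

For mollified white noise in dimensions two and three, the modified procedure therefore reaches any fixed accuracy in a time bounded independently of $h$. For an accuracy $\eta<\|u_f\|_H$, the procedure (1.1) needs at least a time of order $\log(1/h)$ and $1/h$ respectively, for every deterministic gain.
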